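\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Pinwheel Density Beyond the Gaussian Approximation in a Model of Visual Cortical Development}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries\boldmath
At leading order near the pattern-forming threshold, the long-range interaction model of visual cortical development describes orientation maps by planforms, sums of $n$ plane waves of equal amplitude along equally spaced axes. Using a Gaussian approximation, Kaschube, Schnabel and Wolf found that the average pinwheel density of these planforms tends to $\pi$. Here we prove that, for all sufficiently large $n$, every single planform has a pinwheel density. We expand this density to all orders in $1/n$, uniformly in the signs and phases of the modes and without any non-resonance assumption. For independent uniform signs and phases, the mean is $\pi-\pi/(4n)+O(n^{-2})$, and the fraction of planforms with density above $\pi$ tends to $1-e^{-3/4}\approx0.53$. The Gaussian formula gives a deficit four times as large and allows no density above $\pi$. Up to $O(n^{-2})$, the largest density is $\pi+7\pi/(9n)$ if $3$ divides $n$ and $\pi+3\pi/(4n)$ otherwise.}

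\section{Introduction}

Theories of cortical self-organization are most easily tested when they predict a number. The density of pinwheels, the point defects of the orientation map in the visual cortex, is such a number. Wolf showed that long-range interactions can stabilize quasiperiodic maps rich in pinwheels \cite{wolf05}. Kaschube, Schnabel and Wolf calculated that the average density in these maps approaches $\pi$ as the interaction range, and with it the number $n$ of active Fourier modes, grows \cite{ksw}. Values close to $\pi$ were later measured in distantly related mammals \cite{science,schottdorf}.

The calculation in \cite{ksw} averages over the phases of the modes and replaces the field by a Gaussian one. The first step leaves open what happens in an individual map, whose phases are fixed and whose wavevectors can satisfy many resonances. The second step, as we shall see, commits an error of the same order as the distance of the mean density from $\pi$.

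Here we remove both steps. For all sufficiently large $n$, Theorem~\ref{th:main} gives the density of every planform to all orders in $1/n$, with the first correction in closed form. Theorem~\ref{th:stat} gives the distribution of the density for random signs and phases. Theorem~\ref{th:ext} gives its extreme values and bounds its dependence on the phases. We begin with the maps, the model and the earlier results.

\subsection{Orientation maps and pinwheel density}

An orientation map is a field $z:\mathbb{R}^2\to\mathbb{C}$, with preferred orientation $\frac12\arg z$. Lengths are measured in units of the column spacing $\Lambda$. By a pinwheel we mean an isolated zero of $z$. A map has pinwheel density $\rho$ if the number of pinwheels per unit area in an axis-parallel square tends to $\rho$ as the square grows, uniformly in its position.

\subsection{Planforms of the long-range model}

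In the model of \cite{wolf05}, $z$ obeys a Swift--Hohenberg equation with a cubic interaction of range $\sigma$. Its amplitude equations have as stationary solutions the essentially complex planforms. Up to a constant factor these are
\begin{equation}\label{planform}
z(x)=\frac1{\sqrt n}\sum_{j=0}^{n-1}e^{i(2\pi\omega_j\cdot x+\phi_j)},\qquad \omega_j=l_je^{i\pi j/n},
\end{equation}
with arbitrary signs $l_j=\pm1$ and phases $\phi_j$. Vectors in the plane are identified with complex numbers. When long-range interactions dominate, the selected order is $n\approx2\pi\sigma/\Lambda$ \cite{wolf05,ksw}. The same planforms arise for other interaction kernels \cite{wsk}. All our results concern the fields (\ref{planform}).

\subsection{The Gaussian approximation}

The zero density of a stationary Gaussian field is determined by its covariance \cite{berry}. With the covariance of (\ref{planform}) one obtains \cite{ksw}
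\begin{equation}\label{gauss}
\rho_G=\pi\sqrt{1-2|m|^2},\qquad m=\frac1n\sum_j\omega_j .
\end{equation}
The anisotropy of \cite{ksw} is $\xi=\pi|m|/2$. Thus $\rho_G\le\pi$, and the average of $\rho_G$ over signs is $\pi-\pi/n+O(n^{-2})$. The approximation has also been applied to models with broken shift symmetry \cite{schnabel}.

\subsection{Deterministic and non-Gaussian waves}

Treating the position in a fixed wave as a random variable is Bourgain's derandomization method \cite{bourgain}. Romaniega and Sartori used it to find the leading-order nodal volume and number of nodal domains of real sums of plane waves with rationally independent wavevectors \cite{rs}. The vectors $\omega_j$ are rationally independent only when $n$ is a power of two. In general, translations explore a subtorus of phases that is familiar from the theory of Gaussian periods \cite{dgl}, where a Gaussian limit is known for prime orders \cite{ku}.

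Edgeworth expansions have been combined with the Kac--Rice formula for trigonometric polynomials with independent coefficients \cite{angst,bcp}, and we follow this strategy. The main new step is a local limit theorem on the subtorus that holds to all orders, uniformly in the factorization of $n$. It uses two known tools for vanishing sums of roots of unity, alternating cuboids (see \cite[Sec.~4.3]{laba}) and a theorem of Conway and Jones \cite{cj}.

\section{Calculation of the pinwheel density of a planform}

Throughout, $n$ is sufficiently large. Unless stated otherwise, the constants $c,C>0$ and those implied by $O(\cdot)$ do not depend on $n$, $l$, $\phi$ or the Fourier variable $t$. Implied constants may depend on the order of an expansion.

\subsection{Spatial statistics: Removing the anisotropy}

First, we express spatial averages as expectations. Let $\mu_{2n}$ be the group of $2n$-th roots of unity. Its additive span $\Gamma$ is free abelian of rank $d=\varphi(2n)$, where $\varphi$ is Euler's function. The homomorphisms $\chi:\Gamma\to\mathbb{R}/2\pi\mathbb{Z}$ form a $d$-dimensional torus, and $\E$ denotes its Haar average. Let $z_\chi$ be the planform with phases
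\[
\theta_j=\phi_j+\chi(\omega_j).
\]
Translation by $x$ adds to $\chi$ the homomorphism $\chi_x(\alpha)=2\pi\alpha\cdot x$. For $\alpha\ne0$, the average of $e^{2\pi i\alpha\cdot x}$ over a growing square tends to zero, uniformly in the position of the square. By Weyl's argument, the average of $F(\chi_x)$ therefore tends to $\E F$, with the same uniformity, for every bounded and almost everywhere continuous function $F$ on the torus.

Second, we normalize the field and its gradient. Comparison with an integral gives
\begin{equation}\label{mmax}
\max_l|m|=\max_u\frac1n\sum_j|\cos(\pi j/n-u)|=\frac2\pi+O(n^{-1}),
\end{equation}
so $|m|\le2/3$. Define
\begin{equation}\label{ydef}
S=(I-2mm^T)^{1/2},\qquad y_j=S^{-1}(\omega_j-m),\qquad \beta=\frac1n\sum_j|y_j|^4 .
\end{equation}
Then $|y_j|\le5$ and $\sum y_j=0$. From $\frac1n\sum\omega_j\omega_j^T=I/2$ we get $\frac1n\sum y_jy_j^T=I/2$. In complex notation this says $\frac1n\sum|y_j|^2=1$ and $\sum y_j^2=0$. The vectors $v_j=(1,y_j,\bar y_j)\in\mathbb{C}^3$ thus satisfy $\frac1n\sum v_jv_j^*=I$. Put
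\[
W=(W_0,W_+,W_-)=\frac1{\sqrt n}\sum_jv_je^{i\theta_j}.
\]
Writing $W_\pm=Y_1\pm iY_2$ with $Y\in\mathbb{C}^2$, we have $z_\chi(0)=W_0$ and $\nabla z_\chi(0)=2\pi i(mW_0+SY)$. The Jacobian $J=\im(\overline{\partial_1z_\chi}\,\partial_2z_\chi)$ at the origin therefore obeys
\begin{equation}\label{jac}
|J|=\pi\rho_G\,\bigl||W_+|^2-|W_-|^2\bigr|\qquad\text{when }W_0=0.
\end{equation}

We study $W$ through its characteristic function $\Psi(t)=\E e^{iX}$, where $t=(t_0,t_+,t_-)\in\mathbb{C}^3$ and
\[
X=2\re(t\cdot W)=\sum_{\alpha\in\mu_{2n}}a_\alpha e^{i\chi(\alpha)}.
\]
The product $t\cdot W$ is bilinear. The coefficients are $a_{\omega_j}=n^{-1/2}(t\cdot v_j)e^{i\phi_j}$ and $a_{-\alpha}=\bar a_\alpha$. With $C_0=51$,
\begin{equation}\label{coef}
\frac1{2n}\sum_\alpha|a_\alpha|^2=\frac{|t|^2}n,\qquad |a_\alpha|^2\le C_0\frac{|t|^2}n .
\end{equation}

\subsection{Independent groups of modes}

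The phases $\theta_j$ are in general dependent. To bound $\Psi$ at large $t$, we find many groups of phases that can be rotated while all others stay fixed.

Let $p_1,\dots,p_s$ be the odd primes dividing $n$, let $q$ be their product, and put $\zeta_k=e^{2\pi i/p_k}$. The case $s=0$, $q=1$ is included. Fix $n/q$ representatives $\eta$ of the cosets of $\mu_{2q}$ in $\mu_{2n}$. Each element of $\mu_{2n}$ is uniquely of the form
\[
\pm\eta\,\zeta_1^{e_1}\cdots\zeta_s^{e_s},\qquad 0\le e_k<p_k .
\]
Let $B$ consist of those with the plus sign and all $e_k\neq0$. It generates $\Gamma$ because $1=-\zeta_k-\dots-\zeta_k^{p_k-1}$. It has $(n/q)\prod(p_k-1)=d$ elements and is therefore a basis. In particular, the variables $\chi(\alpha)$, $\alpha\in B$, are independent and uniform.

Pair the values of each exponent as $\{1,2\},\{3,4\},\dots$. A choice of $\eta$ and of one pair for each exponent defines a block $Q\subset B$ with $b=2^s$ elements. There are $M=d/b$ blocks. The standard bounds for Euler's function and the divisor function give
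\[
d\ge cn/\log\log n,\qquad M\ge c\sqrt n .
\]
Let $\lambda_Q:\Gamma\to\mathbb{Z}$ be the homomorphism equal to $(-1)^{e_1+\dots+e_s}$ on $Q$ and to zero on $B\setminus Q$. If a root of unity has some $e_k=0$, its expansion in $B$ contains both members of each pair of $k$-th exponents with equal coefficients, and these cancel under $\lambda_Q$. Hence $\lambda_Q$ vanishes on all of $\mu_{2n}$ outside $\pm Q$. The same construction applies to every rotated basis $\gamma B$ with $\gamma\in\mu_{2n}$.

Given $t\ne0$, Eq.~(\ref{coef}) lets us choose $\gamma$ such that $\sum_{\gamma B}|a_\alpha|^2\ge d|t|^2/n$. For the blocks of $\gamma B$ put $E_Q=\sum_Q|a_\alpha|^2$. Since $E_Q\le C_0b|t|^2/n$, at least $M/(2C_0)$ blocks satisfy
\begin{equation}\label{good}
E_Q\ge b|t|^2/(2n).
\end{equation}
Replacing $\chi$ by $\chi+\sum_Qu_Q\lambda_Q$ preserves Haar measure for any angles $u_Q$. It turns the terms of $X$ belonging to $\pm Q$ into $2\re(e^{iu_Q}Z_Q)$, where
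\[
Z_Q=\sum_{\alpha\in\mu_{2n}:\ \lambda_Q(\alpha)=1}a_\alpha e^{i\chi(\alpha)},
\]
and leaves the terms outside $\pm\gamma B$ unchanged. The $Z_Q$ are independent, and each is a sum of $b$ terms with independent uniform phases. Averaging over the $u_Q$ gives
\begin{equation}\label{bessel}
|\Psi(t)|\le\prod_Q\E\bigl|J_0(2|Z_Q|)\bigr|,
\end{equation}
with the Bessel function $J_0$. All factors are at most one. We bound those satisfying (\ref{good}) in two ways.

First, $\E|Z_Q|^2=E_Q$ and $\E|Z_Q|^4\le2E_Q^2$. By the Paley--Zygmund inequality, $|Z_Q|^2\ge E_Q/2$ with probability at least $1/8$. As $|J_0(2r)|\le1-c\min(r^2,1)$, this yields
\[
|\Psi(t)|\le\exp\bigl(-c\min(|t|^2/\log\log n,\ \sqrt n)\bigr).
\]
Second, $|J_0(2r)|\le Cr^{-1/2}$. For any $w\in\mathbb{C}$, rotating $w$ onto the real axis shows that
\[
\int_0^{2\pi}|w+ae^{iu}|^{-1/2}du\le|a|^{-1/2}\int_0^{2\pi}|\sin u|^{-1/2}du .
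\]
A block satisfying (\ref{good}) has a term with $|a_\alpha|^2\ge|t|^2/(2n)$. Integration over its phase bounds the factor in (\ref{bessel}) by $C(n/|t|^2)^{1/4}$. Consequently $|\Psi(t)|\le|t|^{-c\sqrt n}$ for $|t|\ge n$.

We use the first bound for $|t|\le n$ and the second beyond. With $T=(\log n)^{2/3}$, they show that $\Psi$ is integrable and that
\begin{equation}\label{tail}
\int_{|t|\ge T}|\Psi(t)|\,d^6t=O(n^{-R})\qquad\text{for every fixed }R.
\end{equation}
In particular, $W$ has a continuous density $p$. It is supported in $|w|\le\sqrt{C_0n}$.

The rotated bases also control exponential moments. Each root of unity lies in exactly $d$ of the $2n$ sets $\gamma B$. Hence $X$ is the average over $\gamma$ of $(2n/d)\re\sum_{\gamma B}a_\alpha e^{i\chi(\alpha)}$, and each of these sums has independent terms. Jensen's inequality and $\frac1{2\pi}\int_0^{2\pi}e^{2r\cos u}du\le e^{r^2}$ give
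\begin{equation}\label{mgf}
\E e^{uX}\le\exp(C_0u^2|t|^2n/d)\le\exp(Cu^2|t|^2\log\log n),\qquad u\in\mathbb{R}.
\end{equation}

\subsection{Resonances and cumulants}

Next, we expand $\Psi$ for $|t|\le T$. The $k$-th cumulant $\kappa_k$ of $X$ is a homogeneous polynomial of degree $k$ in $t,\bar t$, with $\kappa_1=0$ and $\kappa_2=2|t|^2$. Moments are sums over resonances, because $\E\prod_je^{i\chi(\alpha_j)}$ equals one if $\sum_j\alpha_j=0$ and zero otherwise.

Call a vanishing sum minimal if no nonempty proper subsum vanishes. We use the following theorem of Conway and Jones \cite{cj} (see also \cite{evertse}). \emph{In a minimal vanishing sum of $k$ roots of unity, all ratios of terms lie in $\mu_D$ for a squarefree integer $D$ with}
\begin{equation}\label{CJ}
\sum_{p\mid D,\ p\text{ prime}}(p-2)\le k-2 .
\end{equation}
The primes in (\ref{CJ}) are at most $k$. At most $\sqrt k$ of them are odd, since $r$ distinct odd primes contribute at least $1+3+\dots+(2r-1)=r^2$. Thus $D\le2k^{\sqrt k}$, and at most $4k^{2\sqrt k}$ different ratios occur in minimal vanishing sums of length at most $k$.

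By multilinearity, $\kappa_k$ is the sum over $(\alpha_1,\dots,\alpha_k)\in\mu_{2n}^k$ of $\prod_ja_{\alpha_j}$ times the joint cumulant of the variables $e^{i\chi(\alpha_j)}$. The moment-cumulant formula bounds this joint cumulant by the number of ordered partitions of $k$ indices, which is at most $k^k$.

Join two indices if they belong to a common minimal vanishing subsum. Every vanishing subsum is a disjoint union of minimal ones. A subsum therefore vanishes exactly when its part in each component of this graph vanishes. The joint moments then factor over components, so the joint cumulant is zero unless the graph is connected. A connected tuple is determined by $\alpha_1$, one of $k^{k-2}$ spanning trees, and the ratios along the edges of that tree. This proves
\begin{equation}\label{cum}
|\kappa_k|\le2n\left(\frac{Ck^{2+2\sqrt k}\,|t|}{\sqrt n}\right)^k,\qquad k\ge2,
\end{equation}
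with $C$ independent of $k$.

Set $K=\lceil(\log n)^{3/2}\rceil$. Then $K^{2+2\sqrt K}=n^{o(1)}$, so $|\kappa_k|\le2n^{1-2k/5}$ for $k\le K$ and $|t|\le T$. The entire functions
\[
G(u)=\E e^{iuX},\qquad G_K(u)=\exp\sum_{k=2}^K\frac{\kappa_k(iu)^k}{k!}
\]
have the same Taylor coefficients through order $K$. On $|u|=2$ both are bounded by $\exp(CT^2\log\log n)$, the first by (\ref{mgf}) and the second by the cumulant bounds. The Schwarz lemma gives
\begin{equation}\label{schwarz}
|\Psi(t)-G_K(1)|\le2^{-K}\exp(CT^2\log\log n).
\end{equation}
This decays faster than any power of $n$, because $T^2=(\log n)^{4/3}$.

Define the Edgeworth polynomials $P_r$ by the formal series
\begin{equation}\label{Pdef}
\exp\sum_{k\ge3}\epsilon^{k-2}\frac{i^k\kappa_k}{k!}=\sum_{r\ge0}\epsilon^rP_r(t).
\end{equation}
The polynomial $P_r$ has degree at most $3r$ and parity $(-1)^r$. By (\ref{cum}), its coefficients are $O(n^{-r/2})$.

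Fix an integer $R\ge1$. Omitting from $G_K(1)$ the cumulants of order above $3R+3$ changes it by a factor $1+O(n^{-R})$. The remaining ones with $k\ge3$ are $O(\delta^{k-2})$, where $\delta=n^{-1/2}(1+|t|)^3=o(1)$. Taylor's formula then yields
\[
G_K(1)=e^{-|t|^2}\Bigl(\sum_{r<2R}P_r(t)+O\bigl(n^{-R}(1+|t|)^{6R}\bigr)\Bigr),\qquad|t|\le T.
\]
Together with (\ref{tail}) and (\ref{schwarz}), this shows that $\Psi-e^{-|t|^2}\sum_{r<2R}P_r$ has $L^1$ norm $O(n^{-R})$.

For a polynomial $P$ in $t,\bar t$, define $g_P$ by
\[
\int g_P(w)e^{2i\re(t\cdot w)}d^6w=P(t)e^{-|t|^2}.
\]
It is a polynomial times $e^{-|w|^2}$. Fourier inversion gives the local limit theorem
\begin{equation}\label{llt}
\sup_w\Bigl|p(w)-\sum_{r<2R}g_{P_r}(w)\Bigr|=O(n^{-R}).
\end{equation}

\subsection{Counting pinwheels}

We now pass from $p$ to the density of zeros. We give the Kac--Rice argument (cf.\ \cite{aw}) in a form that covers every phase vector, including those for which $z$ has degenerate zeros. In this subsection constants may depend on $n$.

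Let $N(\chi)$ be the number of pinwheels of $z_\chi$ in $[0,1)^2$. The fibers of a real analytic map restricted to a compact box have a uniformly bounded number of connected components \cite[Thm.~3.14]{bm}. Apply this to the map that sends a position and a phase vector to the value of the field and the same phase vector. It follows that the number of isolated solutions of $z_\chi(x)=w$ in $[0,1]^2$ is bounded uniformly in $\chi$ and $w$.

At each $x$, the pair $(z_\chi,\nabla z_\chi)$ is an invertible linear image of a vector distributed as $W$. It thus has a bounded density with compact support. If $z_\chi$ has a degenerate zero in $[0,1]^2$, then $|z_\chi|\le C\epsilon$ and $|J|\le C\epsilon$ at one of the $O(\epsilon^{-2})$ points of a grid of mesh $\epsilon$. At each point this event has probability $o(\epsilon^2)$, so degenerate zeros almost surely do not occur. Likewise, a zero on the boundary forces $|z_\chi|\le C\epsilon$ at one of $O(\epsilon^{-1})$ points, and has probability zero.

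By the implicit function theorem, $N$ is locally constant outside these null sets. It is thus bounded and almost everywhere continuous, and spatial averages of $N(\chi_x)$ converge to $\E N$. The number of pinwheels of $z$ in a large square differs from the integral of $N(\chi_x)$ over that square by at most a constant times its perimeter. Hence $z$ has pinwheel density $\rho(l,\phi)=\E N$. Counting only simple zeros gives the same value.

Finally, the area formula reads
\[
\frac1{\pi\epsilon^2}\int_{[0,1]^2}\mathbf{1}_{|z_\chi|<\epsilon}\,|J|\,d^2x
=\frac1{\pi\epsilon^2}\int_{|w|<\epsilon}\#\{x\in[0,1]^2:z_\chi(x)=w\}\,d^2w .
\]
The right side is uniformly bounded, since almost every $w$ is a regular value. It converges almost surely to $N$ as $\epsilon\to0$. Taking expectations and using (\ref{jac}) and the continuity of $p$, we obtain
\begin{equation}\label{KR}
\rho(l,\phi)=\rho_G\,\cK[p],\qquad
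\cK[g]=\pi\int\bigl||w_+|^2-|w_-|^2\bigr|\,g(0,w_+,w_-)\,d^2w_+d^2w_- .
\end{equation}

\subsection{Pinwheel density at large order $n$}

Put $\cL[P]=\cK[g_P]$. The weight in $\cK$ has integral $O(n^3)$ over $|w|\le\sqrt{C_0n}$. Outside this ball $p$ vanishes, and the contributions of the $g_{P_r}$ are exponentially small. Using (\ref{llt}) with $R+3$ in place of $R$, and $\cL[P_r]=O(n^{-r/2})$, we find
\begin{equation}\label{Kexp}
\cK[p]=\sum_{r<2R}\cL[P_r]+O(n^{-R}).
\end{equation}

It remains to evaluate $\cL$. The functional $\cK$ is invariant under a separate phase rotation of each coordinate. Hence $\cL$ annihilates all monomials other than $|t_0|^{2h}|t_+|^{2j}|t_-|^{2k}$, and in particular all $P_r$ with $r$ odd.

Consider the Gaussian density with characteristic function $\exp(-A_0|t_0|^2-A_+|t_+|^2-A_-|t_-|^2)$. Under it, $|w_\pm|^2$ are independent exponential variables with means $A_\pm$. The value of $\cK$ on this density is therefore
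\[
\frac{A_+^2+A_-^2}{A_0(A_++A_-)} .
\]
Differentiation at $A_0=A_\pm=1$ gives $\cL[|t_0|^{2h}|t_+|^{2j}|t_-|^{2k}]=h!\,L_{jk}$, where $L_{jk}=L_{kj}$ and
\begin{equation}\label{table}
L_{00}=1,\quad L_{10}=-\tfrac12,\quad L_{20}=\tfrac12,\quad L_{11}=-\tfrac12,\quad L_{30}=\tfrac34,\quad L_{21}=-\tfrac14 .
\end{equation}

The first correction comes from $P_2=\kappa_4/24-\kappa_3^2/72$. Four unit vectors in the plane with sum zero form two antipodal pairs. Thus $\kappa_4$ is the same as for independent phases, namely $\kappa_4=-6n^{-2}\sum_j|t\cdot v_j|^4$. From (\ref{table}),
\[
\cL[|t\cdot v_j|^4]=2-4|y_j|^2-|y_j|^4,\qquad\text{so}\qquad \frac{\cL[\kappa_4]}{24}=\frac{2+\beta}{4n}.
\]

Three unit vectors with sum zero are $120^\circ$ apart, so $\kappa_3=0$ unless $3\mid n$. If $3\mid n$, the modes split into $n/3$ triads $\{j,j+n/3,j+2n/3\}$. After relabeling its members as $1,2,3$, each triad is of one of two kinds, with an associated phase $\psi$:
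\[
\begin{array}{lll}
\text{star:}&\omega_1+\omega_2+\omega_3=0,&\psi=\phi_1+\phi_2+\phi_3,\\
\text{fan:}&\omega_1+\omega_2-\omega_3=0,&\psi=\phi_1+\phi_2-\phi_3.
\end{array}
\]
Define
\[
U=\frac1n\sum_{\rm stars}e^{i\psi}(t\cdot v_1)(t\cdot v_2)(t\cdot v_3),\qquad
V=\frac1n\sum_{\rm fans}e^{i\psi}(t\cdot v_1)(t\cdot v_2)\overline{(t\cdot v_3)},
\]
with $U=V=0$ if $3\nmid n$. Then $\kappa_3=6n^{-1/2}(U+V+\bar U+\bar V)$. In the square of this sum, only $U\bar U$ and $V\bar V$ are invariant under a common phase rotation of $t$. Hence $-\cL[\kappa_3^2]/72=\tau/n$, where
\begin{equation}\label{tau}
\tau=-\cL\bigl[|U|^2+|V|^2\bigr]
\end{equation}
is bounded and is given explicitly by (\ref{table}). With (\ref{KR}) and (\ref{Kexp}), we have proved the main result.

\begin{theorem}\label{th:main}
There is an $n_0$ such that every planform (\ref{planform}) of order $n\ge n_0$ has a pinwheel density $\rho(l,\phi)$. For each fixed integer $R\ge1$, uniformly in all signs and phases,
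\[
\rho(l,\phi)=\rho_G\Bigl(1+\sum_{r=1}^{R-1}\cL[P_{2r}]\Bigr)+O(n^{-R}),\qquad \cL[P_{2r}]=O(n^{-r}).
\]
In particular, with $m$, $\beta$ and $\tau$ from (\ref{gauss}), (\ref{ydef}) and (\ref{tau}),
\begin{equation}\label{main}
\rho(l,\phi)=\pi\sqrt{1-2|m|^2}\left(1+\frac{2+\beta}{4n}+\frac\tau n\right)+O(n^{-2}),
\end{equation}
where $\tau=0$ unless $3$ divides $n$.
\end{theorem}

\subsection{Distribution of pinwheel densities}

How does the density vary across planforms? Let all signs and phases be independent and uniform, and denote their average by $\langle\,\cdot\,\rangle$. Since $\theta$ is then uniform too, $\langle\rho\rangle$ is the expected number of pinwheels per unit area, the quantity studied in \cite{ksw}.

By (\ref{ydef}), $y_j=\omega_j+O(|m|)$. Therefore
\[
\beta=1+\frac1n\sum_j(|y_j|^2-1)^2=1+O(|m|^2).
\]
For fixed $l$, each coefficient of $nU$ or $nV$ is a sum of at most $n/3$ independent, bounded, centered terms. Its fourth moment is $O(n^2)$, so $\langle\tau^2\rangle=O(n^{-2})$. Similarly $\langle|m|^{2k}\rangle=O(n^{-k})$ for fixed $k$. Eq.~(\ref{main}) becomes
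\[
\frac\rho\pi=1+\frac3{4n}-|m|^2+\Delta,\qquad\langle\Delta^2\rangle^{1/2}=O(n^{-2}).
\]
The variable
\[
|m|^2=\frac1n+\frac2{n^2}\sum_{j<k}l_jl_k\cos\frac{\pi(j-k)}n
\]
has mean $1/n$ and variance $(n-2)/n^3$. By the central limit theorem, $\sqrt n\,m$ tends to a planar Gaussian vector with covariance $I/2$. Thus $n|m|^2$ tends to an exponential variable of mean one, and we obtain the following.

\begin{theorem}\label{th:stat}
For independent uniform signs and phases, as $n\to\infty$,
\[
\langle\rho\rangle=\pi-\frac\pi{4n}+O(n^{-2}),\qquad
\bigl(\langle\rho^2\rangle-\langle\rho\rangle^2\bigr)^{1/2}=\frac\pi n+O(n^{-2}).
\]
Moreover, $n(\rho/\pi-1)$ converges in distribution to $\frac34-\mathcal{E}$, where $\mathcal{E}$ is exponential with mean one. In particular, the probability that $\rho>\pi$ tends to $1-e^{-3/4}$.
\end{theorem}

The same conclusions hold if $\rho$ is first averaged over phases, because this does not increase the mean square of $\Delta$.

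\subsection{Extreme densities and the role of phases}

The smallest density follows from (\ref{mmax}) and (\ref{main}). To find the largest, let $\tau_0$ be the expression (\ref{tau}) with each $y_j$ replaced by $\omega_j$, so that $\tau=\tau_0+O(|m|)$. Since $\sqrt{1-2|m|^2}\le1-|m|^2$ and $-|m|^2+C|m|/n\le C^2/(4n^2)$, Eq.~(\ref{main}) implies
\begin{equation}\label{upper}
\frac\rho\pi\le1+\frac{3/4+\tau_0}n+O(n^{-2}),
\end{equation}
with equality when $m=O(1/n)$. If $3\nmid n$, then $\tau_0=0$, and the signs $l_j=(-1)^j$ give $m=O(1/n)$. This settles that case.

Let $3\mid n$, and write $\omega=\omega_3$ in each triad. With $y_j$ replaced by $\omega_j$, the product belonging to a star is
\[
t_0^3-3t_0t_+t_-+\omega^3t_+^3+\omega^{-3}t_-^3 .
\]
In a fan $\omega_{1,2}=\omega e^{\pm i\pi/3}$, and the product is $\sum_{k=-3}^3\omega^kF_k$, where
\begin{align*}
F_0&=t_0|t|^2-t_+t_-\bar t_0,&
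F_1&=t_+(|t_0|^2+|t_+|^2-|t_-|^2)+t_0^2\bar t_-,\\
F_2&=t_+^2\bar t_0+t_0t_+\bar t_-,&
F_3&=t_+^2\bar t_-,
\end{align*}
and $F_{-k}$ is obtained from $F_k$ by exchanging $t_+$ and $t_-$. Invariance under $t_\pm\mapsto e^{\pm iu}t_\pm$ gives $\cL[F_j\bar F_k]=0$ for $j\ne k$. By (\ref{table}), $\cL[|F_k|^2]$ equals $\frac32,1,0,-\frac14$ for $|k|=0,1,2,3$. In terms of
\[
u_k=\frac1n\sum_{\rm stars}e^{i\psi}\omega^k,\qquad f_k=\frac1n\sum_{\rm fans}e^{i\psi}\omega^k,
\]
we arrive at
\begin{align}
\tau_0={}&\tfrac14\bigl(|f_3|^2+|f_{-3}|^2\bigr)-|f_1|^2-|f_{-1}|^2-\tfrac32|f_0|^2\nonumber\\
&-\tfrac32|u_0|^2-\tfrac34\bigl(|u_3|^2+|u_{-3}|^2\bigr).\label{tau0}
\end{align}
As the triad varies, $\omega^6$ runs through all roots of unity of order dividing $n/3$. The vectors $(\omega^3)$ and $(\omega^{-3})$, indexed by triads, are therefore orthogonal. Bessel's inequality gives $|f_3|^2+|f_{-3}|^2\le1/9$, whence $\tau_0\le1/36$.

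To attain this value, choose the signs so that the $j$-th triad is the fan with $\omega=e^{i\pi j(1/n+1/3)}$, for $0\le j<n/3$. The geometric sums $\sum\omega^k$ are bounded for $1\le|k|\le4$. In particular $m=\frac2n\sum\omega=O(1/n)$. Phases with $e^{i\psi}=\omega^{-3}$ give $f_3=1/3$ and $\tau_0=1/36+O(1/n)$. With the same signs, phases with $\psi=0$ give $f_0=1/3$ and $\tau_0=-1/6+O(1/n)$. So when $3\mid n$, the phases alone can change the density at order $1/n$.

Their influence is weaker when $n$ has no small odd prime factor. Fix an integer $\nu\ge3$ and suppose that no odd prime below $\nu$ divides $n$. For a minimal vanishing sum in $\mu_{2n}$ we may take $D\mid2n$ in (\ref{CJ}). If $D$ has two odd prime factors, the sum has at least $2\nu$ terms. Otherwise it is an antipodal pair or a regular polygon of odd prime order at least $\nu$, since the only rational relations among the $p$-th roots of unity, for $p$ prime, are multiples of their sum.

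A vanishing sum with fewer than $2\nu$ terms thus consists of antipodal pairs and, exactly when its length is odd, one such polygon. Consequently the odd moments of $X$ below order $\nu$ vanish, and the even moments below order $2\nu$ do not depend on $\phi$. The same holds for the cumulants. Each term of $P_{2r}$ is a product of cumulants whose orders satisfy $\sum(k-2)=2r$. To depend on $\phi$, it must contain an even cumulant of order at least $2\nu$ or two odd ones of order at least $\nu$. Either case requires $r\ge\nu-2$. Theorem~\ref{th:main} with $R=\nu-2$ now completes the proof of the last result.

\begin{theorem}\label{th:ext}
As $n\to\infty$, $\inf_{l,\phi}\rho=\sqrt{\pi^2-8}+O(n^{-1})$ and
\[
\sup_{l,\phi}\rho=
\begin{cases}
\pi+\dfrac{3\pi}{4n}+O(n^{-2}),&3\nmid n,\\[2mm]
\pi+\dfrac{7\pi}{9n}+O(n^{-2}),&3\mid n.
\end{cases}
\]
For a fixed integer $\nu\ge3$ and orders $n$ with no odd prime factor below $\nu$,
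\[
\sup_{l,\phi,\phi'}|\rho(l,\phi)-\rho(l,\phi')|=O(n^{2-\nu}).
\]
For $\nu=3$ this order is attained along the multiples of $3$.
\end{theorem}

\section{Discussion}

We have determined the asymptotic pinwheel density of each planform of large order. The Gaussian formula of \cite{ksw} holds for every choice of signs and phases, with an error of order $1/n$. Resonances among the modes cannot change the leading term, however many prime factors $n$ has.

The correction changes the picture of how $\pi$ is approached. In \cite{ksw}, convergence of the mean from below was attributed to the bound $\rho_G\le\pi$. By Theorem~\ref{th:stat}, the true density exceeds $\pi$ for more than half of all planforms of large order. The mean still lies below $\pi$ because anisotropy lowers it by $\pi/n$, while the fourth cumulant raises it by only $3\pi/(4n)$.

These results are asymptotic, and we have not computed $n_0$ or the error constants. They are nevertheless consistent with the simulations in \cite{ksw}, which gave mean densities between $2.9$ and $3.2$ for $8\le n\le15$. Over this range, $\pi-\pi/(4n)$ runs from $3.04$ to $3.09$, whereas $\pi-\pi/n$ runs from $2.75$ to $2.93$.

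The theorems apply to the leading-order patterns of any model that selects the planforms (\ref{planform}), such as those in \cite{wolf05,wsk}. They do not cover solutions at a finite distance from threshold or the fluctuations of counts in a finite window. Nor do they decide whether development selects signs and phases uniformly, an assumption needed only for Theorem~\ref{th:stat}. Under that assumption, and with $n\approx2\pi\sigma/\Lambda$, the predicted deficit of the mean density is about $\Lambda/(8\sigma)$. For $\sigma=2\Lambda$ this is two percent of $\pi$, which indicates the precision an experiment would need to detect a finite interaction range through the mean density.

\end{document}
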